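\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{Signal Strength and Sample Size Thresholds for Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backtracking searches for interactions in high-dimensional regression by restarting the Lasso path, with an enlarged set of candidates, whenever a new main effect becomes active. Its existing guarantee for normal designs requires more than $s_1^8$ observations when there are $s_1$ main effects, and a minimal signal strength decaying more slowly than $n^{-1/3}$.

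We show that a sample size of order $s_1\log p$ suffices, whatever the number of interactions, under a signal strength condition that is optimal in the worst case when $\log p\ge\log^6 n$. We then show that interactions stop acting as noise once they have been found. As a result, Backtracking can succeed on signals arbitrarily weaker than those needed for screening with a main effects Lasso. For independent predictors, under regularity conditions, we locate the sample size at which Backtracking passes from failure to success, including the constant.
\end{abstract}

\section{Introduction}
Given a centred response $Y\in\R^n$ and a matrix $X_C$ of standardised candidate variables, the Lasso \citep{Tib} minimises
\begin{equation}\label{eq:lasso}
\tfrac1{2n}\|Y-X_C\theta\|_2^2+\lambda\|\theta\|_1.
\end{equation}
With $p$ predictors, it is often too expensive to let $C$ contain all of their pairwise products. The Backtracking method of \citet{Shah} starts from the main effects and admits a product once both of its factors have been active.

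Suppose that the design is normal, that the noise has variance $\sigma^2$, and that the signal has $s_1$ main effects and a vector of interaction coefficients with $\ell_2$-norm $\tau$. Theorem~1 of \citet{Shah} shows that, with probability tending to one, some candidate set contains every true interaction and none involving a noise variable. Besides conditions on the covariance matrix, it requires $\tau$ to be bounded,
\begin{equation}\label{eq:old1}
s_1^4\log p+s_1^8\log^2 s_1=o(n),
\end{equation}
and the coefficients of the interacting main effects to be of larger order than
\begin{equation}\label{eq:old2}
\frac{s_1(\sigma\sqrt{\log p}+\sqrt{s_1+\log p})}{\sqrt n}+\frac{\sqrt{s_1^3\log s_1}}{n^{1/3}}.
\end{equation}
This leaves two questions, which are the subject of the present paper.
\begin{enumerate}[(i)]
\item How far can \eqref{eq:old1} and \eqref{eq:old2} be relaxed?
\item Condition \eqref{eq:old2} asks the same of every interacting variable. How much less is needed of a variable that enters late, after other interactions have been found?
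\end{enumerate}

\subsection{Related Work}
Without interactions, \citet{Wain} showed that support recovery by the Lasso has a threshold of order $s_1\log p$, with constant $2$ for independent predictors. \citet{HZ} studied forward selection with a growing candidate set, and proved screening properties using the orthogonality of linear and quadratic terms under a symmetric design.

The closest later result is Theorem~1 of \citet{HFZ}. It concerns the first stage of the two-stage Lasso, which fits main effects only. With $n$ of order $s_1\log p$, it gives sign consistency when all main effects exceed a multiple of
\begin{equation}\label{eq:hfz}
\|\Sigma_S^{-1/2}\|_{\infty\to\infty}^2\sqrt{\frac{(\sigma^2+\tau^2)\log p}{n}}+\sigma\sqrt{\frac{s_1}{n}}+\frac{\tau\sqrt{s_1}}{n^{1/3}},
\end{equation}
where $\Sigma_S$ is the covariance matrix of the signal variables. All interactions are treated as noise there. The theorem does not cover paths with data-dependent candidates, such as Backtracking or the RAMP algorithm of the same paper.

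Estimation bounds for hierarchical models with all pairs available are given by \citet{ZL}, \citet{She} and \citet{YY}. \citet{Thanei} and \citet{Yu} search for interactions without assuming hierarchy. These works address different procedures and different notions of success.

\subsection{Outline of the Idea}
We compare Backtracking with an oracle run from which the noise variables have been removed. This device comes from \citet{TG} and \citet{Wain}. Along each path, the correlation of a noise variable with the rescaled residual is dominated by a Brownian motion; \citet{FR} used a related idea for matching pursuit.

The harder task is to show that the oracle run finds the interacting variables in time. The proof in \citet{Shah} inverts the Gram matrix of all products of signal variables, but here there may be many more than $n$ of these. We use two other tools. First, changing the sign of a row of the design leaves its products unchanged, which limits how far fitted interactions can disturb the main effects. Second, until a variable is selected it influences the run only through $Y$, and given $Y$ and the other variables it is nearly normal. The latter argument is related to the leave-one-out analysis of \citet{JM}. Conditioning on $Y$ lets it cope with adaptively chosen candidates.

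\subsection{Organisation of the Paper}
Section~\ref{sec:mot} gives an example separating Backtracking from two-stage selection, and Section~\ref{sec:alg} defines the model and the algorithm. Our results are stated in Section~\ref{sec:theory}, discussed in Section~\ref{sec:disc} and proved in the appendices.

\section{Motivation}\label{sec:mot}
Take independent standard normal predictors, let $0<\sigma\le1$, and consider
\[
Y=X_1+X_2+X_{\{1,2\}}+\sigma(X_3+X_4+X_{\{3,4\}})+\varepsilon,\qquad\varepsilon\sim N_n(0,\sigma^2I),
\]
where $X_{\{j,k\}}$ is the standardised product of $X_j$ and $X_k$. Suppose $p\to\infty$ and $\log p=o(n)$. Throughout, we write $\|\cdot\|_n=\|\cdot\|_2/\sqrt n$.

The least squares residual $r_0$ on $X_1,\dots,X_4$ has $\|r_0\|_n\ge1-o_P(1)$. If the main effects Lasso at $\lambda$ selects no noise variable, its residual is within $(2+o_P(1))\lambda$ of $r_0$ in this norm. The KKT conditions for the noise variables then force $3\lambda\ge(1-o_P(1))\sqrt{2\log(p)/n}$. If variable 3 is selected, its least squares coefficient must be at least $(1-o_P(1))\lambda$ in size, whereas this coefficient is $\sigma+O_P(n^{-1/2})$. Thus the first stage fails for every $\lambda$ when $n=o(\sigma^{-2}\log p)$.

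Backtracking can remove $X_{\{1,2\}}$ from the residual before it looks for variables 3 and 4. Corollary~\ref{cor:oracle} below shows that it succeeds with $n\ge K\log p$, for an absolute constant $K$, however small $\sigma$ is.

\section{Backtracking with the Lasso}\label{sec:alg}
Let $Z\in\R^{n\times p}$ have independent $N_p(0,\Sigma)$ rows, with $\Sigma_{jj}=1$. Write $\Pi=I-\one\one^T/n$, and $\circ$ for the componentwise product. We use the empirical standardisation of \citet{Shah}:
\[
X_j=\Pi Z_j/D_j,\qquad X_{\{j,k\}}=\Pi(\Pi Z_j\circ\Pi Z_k)/D_{\{j,k\}},
\]
with $D_v>0$ chosen so that $\|X_v\|_n=1$. For a set $A$ of main effects, $\I(A)$ is the set of its two-element subsets. After centring, the model is
\[
Y=X_{S^*}\beta_{S^*}+\Pi\varepsilon,\qquad\varepsilon\sim N_n(0,\sigma^2I)\text{ independent of }Z.
\]
Here $S^*=S_1^*\cup S_2^*$ is the support of $\beta$, with main effects $S_1^*$ and interactions $\emptyset\ne S_2^*\subseteq\I(S_1^*)$. We abbreviate $S_1^*$ to $S$, and put $s_1=|S|$, $s=|S^*|$ and $\tau=\|\beta_{S_2^*}\|_2$. The main effects appearing in $S_2^*$ form the set $I^*$, and those outside $S$ are called noise variables.

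Let $r_A(\lambda)$ be the residual of \eqref{eq:lasso} with candidates $A\cup\I(A)$. It is unique and continuous in $\lambda$. For a main effect $j\notin A$ define
\[
\lambda_j(A)=\sup\{\lambda>0:|X_j^Tr_A(\lambda)|>n\lambda\},\qquad\sup\emptyset=0.
\]
By the KKT conditions, the largest of these is the point at which a main effect outside $A$ first enters the path with candidates $\{1,\dots,p\}\cup\I(A)$.

Backtracking starts from $A=\emptyset$ and repeatedly adds to $A$ the maximiser of $\lambda_j(A)$, for as long as the maximum is positive. Exact ties are broken by index. This is the idealised algorithm analysed by \citet{Shah}: paths are computed exactly, only pairwise interactions are admitted, and at least $s_1$ paths are allowed.

We say that Backtracking \emph{succeeds} if $I^*\subseteq A\subseteq S$ at some step. Equivalently, some candidate set contains $S^*$ and no interaction involving a noise variable. This is the event in Shah's Theorem~1.

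\section{Theoretical Properties}\label{sec:theory}
All parameters may change with $n$, apart from the constants in the following two assumptions, which are the covariance conditions of \citet{Shah}.
\begin{itemize}
\item[A1.] The eigenvalues of $\Sigma_S:=\Sigma_{S,S}$ lie in $[c_*,c^*]\subset(0,\infty)$.
\item[A2.] $\|\Sigma_S^{-1}\Sigma_{S,j}\|_1\le\delta<1$ for every $j\notin S$.
\end{itemize}
We also assume $p\to\infty$. For the positive results this costs nothing, since success in the presence of extra independent noise variables implies success without them. Let $\kappa_j$ be the $\ell_1$-norm of the $j$th column $(\Sigma_S^{-1})_j$ of $\Sigma_S^{-1}$, so that $1\le\kappa_j\le\sqrt{s_1}/c_*$.

\subsection{Random Normal Design}
Our first result places no restriction on the number of interactions, which may exceed $n$. Put
\[
\lambda_*=\frac{(\sigma+\tau)\sqrt{\log p}+\tau\log^3n}{\sqrt n}.
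\]

\begin{thm}\label{thm:main}
Assume A1 and A2. There is a constant $K=K(c_*,c^*,\delta)$ such that Backtracking succeeds with probability tending to one if $n\ge Ks_1\log p$ and
\begin{equation}\label{eq:betamin}
|\beta_j|\ge K\Big\{\kappa_j\lambda_*+(\tau+\sqrt{s_1}\lambda_*)\sqrt{s_1\log(n)/n}\Big\}\quad\text{for all }j\in I^*.
\end{equation}
In particular, after enlarging $K$, condition \eqref{eq:betamin} may be replaced by $\min_{j\in I^*}|\beta_j|\ge K\sqrt{s_1}\lambda_*$.
\end{thm}

For bounded $\tau$ these conditions follow from \eqref{eq:old1} and \eqref{eq:old2}, so Theorem~\ref{thm:main} contains Shah's theorem. Up to powers of $\log n$, the right-hand side of \eqref{eq:betamin} is at most \eqref{eq:hfz} with $n^{1/3}$ replaced by $n^{1/2}$. Moreover, nothing is required of the main effects that do not interact.

When $\log p\ge\log^6n$, the quantity $\sqrt{s_1}\lambda_*$ has order $\sqrt{s_1(\sigma^2+\tau^2)\log(p)/n}$. Under A1 and A2 alone, this cannot be reduced.

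\begin{prop}\label{prop:lower}
Let $\tau>0$ and $4\le s_1\le n/\log p$, with $\log n=o(\log p)$ and $\log p=o(n)$. Put $q=\lfloor s_1/2\rfloor-1$. There are models satisfying A1 and A2 with $(c_*,c^*,\delta)=(1/4,2,0)$ and
\[
\min_{j\in I^*}|\beta_j|=\sqrt{q(\sigma^2+\tau^2)\log(p)/n}
\]
for which the probability of success tends to zero.
\end{prop}

\subsection{The Order of Entry}
We now turn to question (ii). For $j\in I^*$ and $v=\{j,k\}\in S_2^*$, let
\[
b_j=|\beta_j|/\kappa_j,\qquad b_v=\min(b_j,b_k),\qquad b=\min_{j\in I^*}b_j.
\]
One may think of $b_v$ as the value of $\lambda$ by which $v$ should have become a candidate. Define
\[
T(\lambda)=\sum_{v\in S_2^*:\,b_v\le\lambda}\beta_v^2,\qquad
m=s+\max_{j\in I^*}\frac{T(b_j)}{b_j^2},\qquad
\rho^2=1+\max_{j\in I^*}\frac{\sum_k\beta_{\{j,k\}}^2}{\beta_j^2}.
\]
Thus $T(\lambda)$ measures the interactions that may still be unavailable at level $\lambda$, and $\rho$ compares the interactions of a variable with its main effect.

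\begin{thm}\label{thm:order}
Assume A1 and A2. There is a constant $K=K(c_*,c^*,\delta)$ such that Backtracking succeeds with probability tending to one if
\begin{equation}\label{eq:order}
n\ge K\big\{(m+\sigma^2/b^2)\log p+\rho^2\min(m,s_1^2)\log n\big\}.
\end{equation}
\end{thm}

The first term asks that $n\gtrsim s\log p$ and
\[
|\beta_j|\gtrsim\kappa_j\sqrt{\{\sigma^2+T(b_j)\}\log(p)/n}\quad\text{for all }j\in I^*.
\]
Interactions between variables stronger than $j$ therefore do not count as noise for $j$. The second term in \eqref{eq:order} involves neither $p$ nor $\sigma$.

If $\rho$ and the $\kappa_j$ are bounded, then $T(\lambda)\le\sum_{j:b_j\le\lambda}\rho^2\beta_j^2=O(s_1\lambda^2)$, so $m=O(s)$. Considering $n\le s_1^3$ and $n>s_1^3$ separately also gives $\min(m,s_1^2)\log n\le3m\log p+n^{2/3}\log n$. Hence we have the following.

\begin{cor}\label{cor:oracle}
Assume A1 and A2, and that $\rho$ and $\max_{j\in I^*}\kappa_j$ are bounded. For a constant $K$ depending also on these bounds, Backtracking succeeds with probability tending to one if
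\[
n\ge Ks\log p\qquad\text{and}\qquad\min_{j\in I^*}|\beta_j|\ge K\sigma\sqrt{\log(p)/n}.
\]
\end{cor}

These are the orders that \citet{Wain} requires in a correctly specified linear model. In contrast to \eqref{eq:hfz}, $\tau$ does not appear.

\subsection{A Sharp Threshold}
When $\Sigma=I$ we have $b_j=|\beta_j|$, and the constant can be identified. Let
\[
V(\lambda)=\sigma^2+\sum_{v\in S^*}\min(\beta_v^2,\lambda^2)+\sum_{v\in S_2^*:\,b_v\le\lambda}(\beta_v^2-\lambda^2)_+,\qquad
H=\max_{j\in I^*}\frac{V(b_j)}{b_j^2}.
\]
The three terms of $V$ are the contributions to the residual variance of noise, shrinkage and unavailable interactions.

\begin{thm}\label{thm:sharp}
Let $\Sigma=I$, $\log s_1=o(\log p)$, $\log p=o(n)$, $\tau^2+sb^2=O(\sigma^2)$ and
\begin{equation}\label{eq:side}
\rho^2\min(H,s_1^2)\log n=o(n).
\end{equation}
Suppose that $n/(2H\log p)\to\alpha\in(0,\infty)$. Then the probability that Backtracking succeeds tends to one if $\alpha>1$, and to zero if $\alpha<1$.
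\end{thm}

Given the other assumptions, \eqref{eq:side} holds whenever $\rho$ is bounded or $\min(\rho^2,s_1^2)\log n=o(\log p)$. As an example, if all non-zero coefficients have size $b$, the threshold is $2(s+\sigma^2/b^2)\log p$. In the setting of the theorem $H\asymp m+\sigma^2/b^2$, so Theorem~\ref{thm:order} gives the correct order for every such sequence of coefficient vectors.

\section{Discussion}\label{sec:disc}
Backtracking works at the sample sizes familiar from linear regression, and updating the candidates gradually has a provable benefit even for independent normal predictors.

Some gaps remain. We have not shown that the term $\tau\log^3n$ in $\lambda_*$, or the term involving $\rho$ in \eqref{eq:order}, is necessary. The exact constant is established only under the assumptions of Theorem~\ref{thm:sharp}, and our lower bounds concern Backtracking rather than arbitrary procedures. Like the theorem they improve, our results are about the candidate sets; choosing a final model from the paths is a separate step.

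\appendix

\section{Properties of the Design}
Write $L=\log n$, $\eta=\sqrt{s_1L/n}$, $J=\I(S)$, $M=S\cup J$ and $X=X_M$. Matrix norms are spectral norms. Constants $c,C$ may change between occurrences and, unless stated otherwise, depend only on $c_*,c^*,\delta$. ``With high probability'' means with probability tending to one. We fix a sequence $\ell\to\infty$ with $\log s_1\le\ell\le\log p$.

We may assume that $\eta$ and $\log(p)/n$ are smaller than any given constant. For $\eta$ in Theorem~\ref{thm:main}, note that $\eta^2\le2/K$ if $n\le s_1^2$, and $\eta^2\le L/\sqrt n$ otherwise. The other cases are immediate.

Let $W$ have columns $W_j=Z_j$ for $j\in S$, and $W_v=(Z_j\circ Z_k-\Sigma_{jk}\one)/\bar D_v$ for $v=\{j,k\}\in J$, where $\bar D_v^2=1+\Sigma_{jk}^2$. Put $Q=\Pi W_J$. The rows of $W$ are i.i.d.\ and centred, and their covariance $\Gamma$ is block diagonal with $\Gamma_{S,S}=\Sigma_S$. Since $\mathrm{Var}(z^TBz)=2\,\mathrm{tr}(B\Sigma_SB\Sigma_S)$ for symmetric $B$ and $z\sim N(0,\Sigma_S)$, the eigenvalues of $\Gamma$ lie in $[c,C]$. If $\Sigma=I$ then $\Gamma=I$.

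For a polynomial $f$ of degree at most eight and i.i.d.\ normal vectors $z_i$,
\begin{equation}\label{eq:poly}
\Big|\frac1n\sum_if(z_i)-\E f\Big|\le C(\E f^2)^{1/2}\sqrt{L/n}
\end{equation}
outside an event of probability $n^{-C'}$, where $C'$ is arbitrary and $C$ depends on it. This follows from hypercontractivity, truncation at $CL^4(\E f^2)^{1/2}$ and Bernstein's inequality.

We use three published results about vectors $w_1,\dots,w_n\in\R^q$, with $\hat\Gamma=n^{-1}\sum_iw_iw_i^T$.
\begin{itemize}
\item[F1.] \citep{Oli} If the $w_i$ are i.i.d.\ and $\{\E(u^Tw_1)^4\}^{1/2}\le h\E(u^Tw_1)^2$ for all $u$, then $\hat\Gamma\succeq(1-Ch\sqrt{(q+t)/n})\E\hat\Gamma$ with probability at least $1-2e^{-t}$.
\item[F2.] \citep[Corollary 2]{Tik} If the $w_i$ are i.i.d., centred and isotropic, $n\ge2q$, and $\E(u^Tw_1)^8\le B$ for all unit $u$, then $\|\hat\Gamma-I\|\le C_B(\max_i\|w_i\|_2^2/n+\sqrt{q/n})$ with probability at least $1-1/q$.
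\item[F3.] (\citealp{RV}; see \citealp[Lemma 12.36]{FoR}) If the $w_i$ are fixed, $\|w_i\|_\infty\le B$, $q\le n^2$, $k\le n$ and $\xi_i$ are independent uniform signs, then
\[
\E\sup_u\Big|\sum_i\xi_i(u^Tw_i)^2\Big|\le CB\sqrt kL^2\sup_u\Big\{\sum_i(u^Tw_i)^2\Big\}^{1/2},
\]
where the suprema are over $k$-sparse unit vectors.
\end{itemize}
By hypercontractivity, the moment conditions in F1 and F2 hold with absolute constants for linear images of the rows of $W$ (whitened, in the case of F2).

\begin{lem}\label{lem:design}
Fix $\gamma\in(0,1)$. With high probability the following hold.
\begin{enumerate}[(i)]
\item Every column of $X-W$ and of $Q-W_J$ has $\|\cdot\|_n\le C\sqrt{L/n}$. Every column of $X$ and of $Q$ has $\|\cdot\|_4\le Cn^{1/4}$.
\item $\|Z_S^TZ_S/n-\Sigma_S\|\le C\eta$, $\max_{j\in S}\|\diag(Z_j)Z_S\|\le C\sqrt n$ and $\|X-(Z_S,Q)\|\le C\eta\sqrt n$.
\item $\|Xu\|_n\ge(1-\gamma)\|\Gamma^{1/2}u\|_2-C_\gamma\sqrt{L/n}\|u\|_1$ for all $u$.
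\item If $sL\le cn$, then $\|Xu\|_n\le\{1+C\sqrt{sL/n}+o(1)\}\|\Gamma^{1/2}u\|_2$ for all $u$ supported on $S^*$.
\item $\|Qu\|_n\le C\|u\|_2$ for all $u$ with at most $n/L^6$ non-zero entries.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bar z$ be the vector of column means of $Z_S$. For $v=\{j,k\}$,
\begin{equation}\label{eq:std}
D_vX_v=\bar D_vQ_v-\Pi(\bar z_jZ_k+\bar z_kZ_j).
\end{equation}
By \eqref{eq:poly}, the column means of $W$ and the differences $D_j-1$ and $D_v-\bar D_v$ are uniformly $O(\sqrt{L/n})$, and $\|W_v\|_4\le Cn^{1/4}$. This gives (i), with failure probability any prescribed negative power of $n$.

The first bound in (ii) is standard. For the second, write $Z_S=Z_j\Sigma_{j,S}+Z'$ with $Z'$ independent of $Z_j$. The first part contributes at most $c^*\|Z_j\circ Z_j\|_2\le C\sqrt n$. Given $Z_j$, Chevet's inequality and Gaussian concentration bound the other by $C(\|Z_j\|_2+\|Z_j\|_\infty\sqrt{s_1+L})\le C\sqrt n$. Grouping the columns of $Q$ by their smaller index now gives $\|Q\|\le C\sqrt{s_1n}$. The rescaling in \eqref{eq:std} therefore changes $Q$ by at most $C\eta\sqrt n$. The last term of \eqref{eq:std} contributes $-\Pi Z_SB\bar z$ to $X_Ju$, where $B_{jk}=u_{\{j,k\}}/D_{\{j,k\}}$ and $B_{jj}=0$. As $\|\bar z\|_2\le C\eta$, its norm is at most $C\eta\sqrt n\|u\|_2$. The same bounds on $\bar z$ and $D_j$ give $\|X_S-Z_S\|\le C\eta\sqrt n$.

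For (iii), take $k=\lfloor c\gamma^2n/L\rfloor$ and apply F1 with $t=3kL$ to each of the at most $n^{2k}$ supports of size $\min(k,|M|)$. Then $F=W^TW/n-(1-\gamma)\Gamma$ is non-negative on $k$-sparse vectors. We pass to general $u$ by the transfer argument of \citet{Oli}. Let $u'$ be the average of $k$ independent vectors, each equal to $\|u\|_1\mathrm{sgn}(u_v)$ times the $v$th basis vector with probability $|u_v|/\|u\|_1$. Then
\[
0\le\E u'^TFu'\le(1-1/k)u^TFu+C\|u\|_1^2/k.
\]
Part (i) allows us to replace $W$ by $X$.

For (iv), view $S_2^*$ as a graph and assign each edge to an endpoint of smaller degree. If $j$ receives $o_j$ edges, it has $o_j$ neighbours of degree at least $o_j$, so $o_j\le\sqrt{2s}$. By Gaussian concentration, every row $z$ of $Z_S$ satisfies
\[
\sum_{\{j,k\}\in S_2^*}z_j^2z_k^2\le\|z\|_\infty^2\sum_jo_jz_j^2\le CL(s+\sqrt sL).
\]
So the rows of $W_{S^*}$ have squared norm at most $C(sL+L^3)$. Whiten them, append independent standard normal coordinates to reach dimension $\max(s,\lceil\sqrt n\rceil)$, and apply F2 followed by (i).

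For (v), set to zero any row of $W_J$ with $\ell_\infty$-norm above $CL$; with high probability there is none. Let $\phi$ be the supremum of $\|W_Ju\|_n^2$, after this truncation, over unit vectors with at most $k=\lfloor n/L^6\rfloor$ non-zero entries. Symmetrisation and F3 give $\E\phi\le C+C\sqrt{\E\phi}$, so $\E\phi\le C$. Each row contributes a term in $[0,CkL^2/n]$, so the Efron--Stein inequality gives $\mathrm{Var}(\phi)\le(CkL^2/n)\E\phi\to0$.
\end{proof}

Conditioning on $Z$ and using (i), we also have with high probability
\begin{equation}\label{eq:noise}
\|\Pi\varepsilon\|_n=\sigma(1+o(1)),\quad
\nu:=\tfrac1n\|X^T\varepsilon\|_\infty\le C\sigma\sqrt{\ell/n},\quad
\|(X_J-Q)^T\varepsilon\|_\infty\le C\sigma\sqrt{\ell L}.
\end{equation}

\begin{lem}\label{lem:sign}
Let $(y_A)_{A\subseteq S}$ be vectors in $\R^n$ that are functions of $(Q,\varepsilon)$. With high probability, for all $u\in\R^J$ and $A\subseteq S$,
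\[
\tfrac1n\|Z_S^TQu\|_2\le C\eta\|Qu\|_n+C\sqrt{L/n}\|u\|_1,\qquad
\tfrac1n\|Z_S^Ty_A\|_2\le C(\eta+L/\sqrt n)\|y_A\|_n.
\]
\end{lem}

\begin{proof}
It suffices to bound inner products with $Z_S\theta$, for $\theta$ in a $1/2$-net of the unit sphere of size at most $5^{s_1}$. Let $t=3(s_1+L)$, so that events of probability $O(e^{-t})$ can be excluded simultaneously for all $\theta$ and $A$.

Write $Z_S\theta=w+w'$, where $w$ is obtained by clipping the entries at $\pm C\sqrt L$. As a function of $Z_S\theta$, the norm $\|w'\|_2$ is 1-Lipschitz with median zero, and $\|w\circ w\|_2$ is $C\sqrt L$-Lipschitz with mean at most $C\sqrt n$. We may therefore assume that $\|w'\|_2\le C\sqrt t$ and $\|w\|_4\le Cn^{1/4}$. In particular $\max_v\|w\circ Q_v\|_2\le C\sqrt n$. The contribution of $w'$ satisfies both bounds, by the Cauchy--Schwarz inequality and $\|Qu\|_n\le C\|u\|_1$.

Now multiply the rows of $Z_S$ by independent uniform signs $\xi_i$, and condition on everything else. This preserves the law of $Z_S$, leaves $Q$ and the $y_A$ unchanged, and replaces $w_i$ by $\xi_iw_i$. Hoeffding's inequality gives $|\sum_i\xi_iw_i(y_A)_i|\le C\sqrt{tL}\|y_A\|_2$, which proves the second bound. For the first, consider
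\[
f(\xi)=\sup\Big\{\sum_i\xi_iw_i(Qu)_i:\sqrt{s_1}\|Qu\|_n+\|u\|_1\le1\Big\}.
\]
We have $\E f\le\E\max_v|\sum_i\xi_iw_iQ_{iv}|\le C\sqrt{nL}$. Also $f$ is convex, with Lipschitz constant $\Lambda\le C\sqrt n\min(\sqrt{L/s_1},1)$. Talagrand's inequality \citep[Theorem 6.10]{BLM} gives $f\le\E f+C\Lambda\sqrt t\le C\sqrt{nL}$ outside probability $e^{-t}$.
\end{proof}

From now on we work on the events above. Note that Lemma~\ref{lem:design}(ii) implies $\|Qu_J\|_n\le\|Xu\|_n+C\|u\|_2$ for all $u\in\R^M$.

\section{The Oracle Run}
Let $A_0=\emptyset,A_1,\dots$ be the sets produced by Backtracking when only the variables in $S$ are offered. They are functions of $(Z_S,\varepsilon)$. Put $\mu_k=\max_{j\in S\setminus A_k}\lambda_j(A_k)$, with $\max\emptyset=0$, and for $\lambda>0$ let
\[
k(\lambda)=\min\{k:\mu_k\le\lambda\},\qquad A(\lambda)=A_{k(\lambda)}.
\]
The $\mu_k$ need not be monotone, but $A(\lambda)$ grows as $\lambda$ decreases, and $A_k\supseteq A(\mu_k)$.

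Say that $A\subseteq S$ is \emph{stalled} at $\lambda$ if $\lambda_j(A)\le\lambda$ for all $j\in S\setminus A$. Given $A$ and $\lambda$, we write $r=r_A(\lambda)$, $\hat\beta\in\R^M$ for a corresponding solution extended by zeros, and $\Delta=\hat\beta-\beta$. If $A$ is stalled at $\lambda$, then $\hat\beta$ also solves the Lasso with candidates $M_A=S\cup\I(A)$. Finally, let $\tau_A=\|\beta_{J\setminus\I(A)}\|_2$, and write $\bar x=\min(x,s_1^2)$.

\begin{lem}\label{lem:lasso}
Let $A$ be stalled at $\lambda\ge2\nu$.
\begin{enumerate}[(i)]
\item Let $B\subseteq M_A$, and let $\beta^B$ agree with $\beta$ on $B$ and vanish elsewhere. Suppose that $|B|\le x$, $\|X(\beta-\beta^B)\|_n^2\le x\lambda^2$ and $\bar xL\le cn$. Then $d=\hat\beta-\beta^B$ satisfies $\|d\|_2+\|X\Delta\|_n\le C\lambda\sqrt x$ and $\|d\|_1\le C\lambda\sqrt{x\bar x}$.
\item There is a vector $\zeta\in\R^S$ such that $|\beta_j|\le\kappa_j(\lambda+\nu)+|\zeta_j|$ for all $j\in S\setminus A$, and
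\[
\|\zeta\|_2\le C\eta(\|\Delta\|_2+\|X\Delta\|_n)+\tfrac Cn\|Z_S^TQ\Delta_J\|_2.
\]
\item If $x=s+\tau_A^2/\lambda^2$ satisfies $\bar xL\le cn$, then
\[
\|\Delta\|_2+\|X\Delta\|_n\le C\lambda\sqrt x,\qquad\|\Delta\|_1\le C\lambda\sqrt{x\bar x},\qquad\|\zeta\|_2\le C\lambda\sqrt{x\bar xL/n}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Comparing the objective at $\hat\beta$ and at $\beta^B$ gives the usual basic inequality
\[
\|X\Delta\|_n^2+\lambda\|d\|_1\le x\lambda^2+4\lambda\sqrt x\|d\|_2.
\]
As $|M|\le s_1^2$, it follows that $\|d\|_1\le4\sqrt{\bar x}(\lambda\sqrt x+\|d\|_2)$. Lemma~\ref{lem:design}(iii) then yields $\|d\|_2\le C\|X\Delta\|_n+C\lambda\sqrt x$. Substituting back proves (i).

For (ii), put $\zeta=\Sigma_S^{-1}X_S^TX\Delta/n-\Delta_S$. Its norm is bounded using Lemma~\ref{lem:design}(ii). Since $X\Delta=\Pi\varepsilon-r$, we have $\Delta_S=\Sigma_S^{-1}X_S^T(\varepsilon-r)/n-\zeta$. Now use $\|X_S^Tr\|_\infty\le n\lambda$, and $\Delta_j=-\beta_j$ for $j\in S\setminus A$.

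For (iii), Lemma~\ref{lem:design}(iv) lets us apply (i) with $B=S^*\cap M_A$ and $Cx$ in place of $x$. The omitted coefficients have $\ell_2$-norm $\tau_A\le\lambda\sqrt x$ and $\ell_1$-norm at most $\sqrt s\tau_A\le\lambda\sqrt{x\bar x}$. The bound on $\zeta$ follows from (ii), Lemma~\ref{lem:sign} and $s_1\le\bar x$.
\end{proof}

\begin{lem}\label{lem:path}
Fix the design, $Y$, $A$ and $R>0$. Let $h$ be a centred normal vector with covariance at most $I$. With probability at least $1-2e^{-t}$,
\[
\tfrac1n|h^Tr_A(\lambda)|\le R\lambda(1+\sqrt{2t})/\sqrt n\quad\text{for all $\lambda$ such that }\|r_A(\lambda)\|_n\le R\lambda.
\]
Moreover $\|r_A(\lambda)\|_n/\lambda$ is non-increasing in $\lambda$.
\end{lem}

\begin{proof}
By duality, $\theta=r_A(\lambda)/\lambda$ is the projection of $Y/\lambda$ on a convex set that does not depend on $\lambda$. Let $\theta'$ correspond to $\lambda'<\lambda$. Monotonicity of projections gives $Y^T(\theta'-\theta)\ge0$, and the projection inequality gives $(Y/\lambda-\theta)^T(\theta'-\theta)\le0$. Hence $\theta^T(\theta'-\theta)\ge0$, that is,
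\[
\|\theta'-\theta\|_2^2\le\|\theta'\|_2^2-\|\theta\|_2^2.
\]
This proves the last claim. It also shows that the increments of $h^T\theta$ are dominated by those of a Brownian motion at times $\|\theta\|_2^2\le nR^2$. The Sudakov--Fernique inequality gives $\E\sup h^T\theta\le R\sqrt n$, and Gaussian concentration completes the proof.
\end{proof}

\begin{lem}\label{lem:agree}
Let $\lambda_0>0$ and $R$ be deterministic, with
\begin{equation}\label{eq:agree}
(1+C\sqrt{\log(p)/n})\big\{\delta+R(1+\sqrt{2\log p+4\ell})/\sqrt n\big\}<1.
\end{equation}
Suppose that with high probability $I^*\subseteq A(\lambda_0)$ and $\|r_{A_k}(\mu_k)\|_n\le R\mu_k$ for all $k<k(\lambda_0)$. Then Backtracking succeeds with high probability.
\end{lem}

\begin{proof}
For $j\notin S$ write $Z_j=Z_S\Sigma_S^{-1}\Sigma_{S,j}+E_j$, with $E_j$ independent of $(Z_S,\varepsilon)$. Apply Lemma~\ref{lem:path} to every $E_j$ and $A_k$, with $t=\log p+2\ell$. With high probability, also $\max_{j\le p}|D_j-1|\le C\sqrt{\log(p)/n}$.

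For $k<k(\lambda_0)$ and $\lambda\ge\mu_k$, the residual $r=r_{A_k}(\lambda)$ is centred, $\|X_S^Tr\|_\infty\le n\lambda$ and $\|r\|_n\le R\lambda$. So $|X_j^Tr|/(n\lambda)$ is at most the left-hand side of \eqref{eq:agree}. By continuity, $\lambda_j(A_k)<\mu_k$. The actual and oracle runs therefore agree up to step $k(\lambda_0)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}}
\paragraph{Proof of Theorem~\ref{thm:main}.}
Take $\ell=\log p$ and $\lambda_0=K_1\lambda_*$. We choose $K_1$ large, and then $K$ large in terms of $K_1$. By \eqref{eq:noise}, both $\nu$ and $\|Q^T\varepsilon\|_\infty/n$ are at most $\lambda_0/4$. By \eqref{eq:poly} and Lemma~\ref{lem:design}(ii), with high probability $\|Q\beta_J\|_n+\|X_J\beta_J\|_n\le C\tau$.

Apply Lemma~\ref{lem:lasso}(i) with $B=S$ and $x=s_1+C\tau^2/\lambda^2$. For every $A$ stalled at $\lambda\ge\lambda_0$, it gives
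\begin{equation}\label{eq:crude}
\|\Delta\|_2+\|X\Delta\|_n\le C(\tau+\sqrt{s_1}\lambda).
\end{equation}
Thus $\|r\|_n\le R\lambda$ with $R=C\{\sqrt{s_1}+(\sigma+\tau)/\lambda_0\}$. Since $R\sqrt{\log(p)/n}\le C(K^{-1/2}+K_1^{-1})$, condition \eqref{eq:agree} holds. It remains to show that $I^*\subseteq A(\lambda_0)$, and from here on $\lambda=\lambda_0$.

For each $A\subseteq S$, let $\check\beta\in\R^J$ solve the Lasso with response $Q\beta_J+\Pi\varepsilon$ and design $Q_{\I(A)}$. Put $y_A=Q(\beta_J-\check\beta)$, so that the residual is $\check r=\Pi\varepsilon+y_A$. These are functions of $(Q,\varepsilon)$, so Lemma~\ref{lem:sign} applies to them. Comparison with the zero vector gives $\|y_A\|_n^2+\lambda\|\check\beta\|_1\le C\tau^2$. Parts (i) and (iii) of Lemma~\ref{lem:design} then give $\|\check\beta\|_2\le C\tau$.

Let $F=\{v\in\I(A):|Q_v^T\check r|>n\lambda/2\}$, a set containing the support of $\check\beta$. Each $v\in F$ has $|Q_v^Ty_A|>n\lambda/4$. If $F'\subseteq F$ has at most $\lfloor n/L^6\rfloor$ elements, Lemma~\ref{lem:design}(v) implies that $|F'|\le C\tau^2/\lambda^2$. For large $K_1$ this is less than $\lfloor n/L^6\rfloor$. Hence $|F|\le C\tau^2/\lambda^2$.

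Now take $A=A(\lambda)$, $d=\hat\beta-(\beta_S,\check\beta)$ and $\psi=\|d\|_2+\|Xd\|_n$. We have $Xd=\check r-r+(X_J-Q)(\beta_J-\check\beta)$, and so
\[
\|Xd\|_n^2\le\tfrac1nd_S^TX_S^T(\check r-r)+\tfrac1nd_J^T(X_J-Q)^T\check r+C\eta\tau\|Xd\|_n+\tfrac1nd_J^T(Q^T\check r-X_J^Tr).
\]
By \eqref{eq:noise} and Lemmas~\ref{lem:design}(ii) and \ref{lem:sign},
\begin{align*}
\tfrac1n\|X_S^T(\check r-r)\|_2&\le\sqrt{s_1}(\nu+\lambda)+C(\eta+L/\sqrt n)\tau,\\
\tfrac1n\|(X_J-Q)^T\check r\|_2&\le Cs_1\sigma\sqrt{\ell L}/n+C\eta\tau.
\end{align*}
Both of these, and also $\eta\tau$, are at most $C\sqrt{s_1}\lambda$. For $v\in\I(A)$, the numbers $Q_v^T\check r/(n\lambda)$ and $X_v^Tr/(n\lambda)$ are subgradients of $|\cdot|$ at $\check\beta_v$ and $\hat\beta_v$. Each coordinate thus contributes a non-positive amount to the last term, and a coordinate outside $F$ contributes at most $-\lambda|d_v|/2$. Therefore
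\[
\|Xd\|_n^2+\tfrac\lambda2\|d_{J\setminus F}\|_1\le C\sqrt{s_1}\lambda\psi.
\]
In particular $\|d\|_1\le C(\sqrt{s_1}+\tau/\lambda)\psi$. As $(\sqrt{s_1}+\tau/\lambda)\sqrt{L/n}$ is small, Lemma~\ref{lem:design}(iii) gives $\psi\le C\|Xd\|_n$. It follows that $\psi\le C\sqrt{s_1}\lambda$ and $\|d\|_1\le C(s_1\lambda+\sqrt{s_1}\tau)$.

Finally, $Q\Delta_J=Qd_J-y_A$. Lemma~\ref{lem:sign}, Lemma~\ref{lem:lasso}(ii) and \eqref{eq:crude} give $\|\zeta\|_2\le C\eta(\tau+\sqrt{s_1}\lambda)+C\lambda$. Every $j\in S\setminus A$ therefore has
\[
|\beta_j|\le CK_1\{\kappa_j\lambda_*+\eta(\tau+\sqrt{s_1}\lambda_*)\}.
\]
For large $K$, condition \eqref{eq:betamin} shows that no such $j$ is in $I^*$. The last sentence of the theorem follows from $\kappa_j\le\sqrt{s_1}/c_*$, $\eta\le1$ and $\eta\tau\le\sqrt{s_1}\lambda_*$. \qed

\paragraph{Proof of Proposition~\ref{prop:lower}.}
Let $\beta_0$ be the stated signal strength, and take $1,2\in S$ and disjoint $B_1,B_2\subseteq S\setminus\{1,2\}$ of size $q$. Let $g_1,g_2,Z_3,\dots,Z_p$ be independent standard normal vectors, and set
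\[
Z_j=\Big(g_j-q^{-1/2}\sum_{k\in B_j}Z_k\Big)\Big/\sqrt2,\qquad j=1,2.
\]
The eigenvalues of $\Sigma_S$ lie in $\{1,1\pm2^{-1/2}\}$. Put $\beta_1=\beta_2=\beta_0$ and $\beta_k=\beta_0\sqrt{2/q}$ on $B_1\cup B_2$. If $s_1$ is odd, give the remaining variable the coefficient $\beta_0/\sqrt{2q}$. The only interaction is $\beta_{\{1,2\}}=\tau$. A direct calculation gives $\|\Sigma_S\beta_S\|_\infty=\beta_0/\sqrt{2q}$.

Let $\varsigma^2\ge\sigma^2+\tau^2$ be the variance of an entry of $Y_0=W\beta+\varepsilon$. By \eqref{eq:poly} and the bounds following \eqref{eq:std}, with high probability $\|Y-Y_0\|_n\le C\varsigma\sqrt{L/n}$, and then
\[
\max_{j\in S}\tfrac1n|X_j^TY|\le\varsigma\big\{\sqrt{\log(p)/(2n)}+C\sqrt{L/n}\big\}.
\]
The noise variables are independent of $Y$ and of one another, so the corresponding maximum over $j\notin S$ is $(1+o_P(1))\varsigma\sqrt{2\log(p)/n}$. Since $\lambda_j(\emptyset)=|X_j^TY|/n$, the first variable selected is a noise variable with high probability. \qed

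\section{Proof of Theorem~\ref{thm:order}}
The next lemma controls a single variable over the whole of the oracle run preceding its selection. For $j\in I^*$ let $G_j=Z_S(\Sigma_S^{-1})_j$ and, when $\sigma>0$, $\omega_j=\rho|\beta_j|/\sigma$.

\begin{lem}\label{lem:single}
Let $\sigma>0$, let $\bar\omega$ be a constant and let $R$ be deterministic. With high probability,
\begin{equation}\label{eq:single}
\big|\tfrac1nG_j^Tr-\beta_j\big|\le C_{\bar\omega}\big\{R\lambda\sqrt{\ell/n}+\omega_j\sqrt{L/n}\,(\sigma+R\lambda+\|\Delta\|_1)\big\}
\end{equation}
for all $j\in I^*$ with $\omega_j\le\bar\omega$, all $k$ with $j\notin A_k$, and all $\lambda$ for which $r=r_{A_k}(\lambda)$ satisfies $\|r\|_n\le R\lambda$.
\end{lem}

\begin{proof}
Fix $j$ and write $\omega=\omega_j$. As long as $j$ is not selected, the oracle run coincides with the run offered only $S\setminus\{j\}$, which is a function of $(Z_{S\setminus\{j\}},Y)$. Let $\mathcal B$ be the set of values of $(Z_S,Y)$ for which \eqref{eq:single} fails somewhere along the latter run.

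We first linearise the dependence of $Y$ on $Z_j$. Let $M'$ consist of the terms in $M$ that do not involve $j$, and put
\[
a=\beta_j\one+\sum_k\beta_{\{j,k\}}Z_k/\bar D_{\{j,k\}},\qquad Y'=X_{M'}\beta_{M'}+\Pi(a\circ Z_j+\varepsilon).
\]
Then $Y-Y'=\beta_j(X_j-\Pi Z_j)+\sum_k\beta_{\{j,k\}}(X_{\{j,k\}}-Q_{\{j,k\}})$, and the coefficients here have $\ell_2$-norm at most $\omega\sigma$. On a high probability event $\Omega$, determined by $Z_S$ and common to all $j$,
\begin{equation}\label{eq:shift}
\|Y-Y'\|_2\le C_0\omega\sigma\sqrt L.
\end{equation}
To see this, expand using \eqref{eq:std}. The rescaling terms and those containing $\bar z_j$ are bounded by the first two parts of Lemma~\ref{lem:design}(ii). What remains is $\Pi Z_j$ multiplied by $\sum_k\beta_{\{j,k\}}\bar z_k/D_{\{j,k\}}$. With $\bar D$ in place of $D$, this sum is normal with variance at most $C\omega^2\sigma^2/n$, and the replacement changes it by at most $C\omega\sigma\|\bar z\|_2\sqrt{L/n}$.

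Next we analyse the run with response $Y'$. Let $\vartheta^2=(\Sigma_S^{-1})_{jj}\in[1,1/c_*]$ and $g=G_j/\vartheta$. Then $g$ is standard normal and independent of $Z_{S\setminus\{j\}}$, and $Z_j=f+g/\vartheta$ with $f$ linear in $Z_{S\setminus\{j\}}$. Condition on $Z_{S\setminus\{j\}}$, and put
\[
\tilde a=a/\vartheta,\qquad u=\tilde a\circ g+\varepsilon,\qquad\hat g_i=\frac{\tilde a_iu_i}{\tilde a_i^2+\sigma^2},\qquad h=g-\hat g.
\]
The vector $h$ is normal with covariance at most $I$. It is independent of $u$, and hence of the run. The entries of $\hat g$ are independent centred normals with variances at most $\min(1,a_i^2/\sigma^2)$. As $r=\Pi u+\Pi(a\circ f)-X_{M'}\Delta_{M'}$,
\begin{equation}\label{eq:split}
g^Tr=h^Tr+\hat g^Tu-\tfrac1n(\one^T\hat g)(\one^Tu)+\hat g^T\Pi(a\circ f)-\hat g^TX_{M'}\Delta_{M'}.
\end{equation}
For any constant $C_1$, the following bounds hold outside an event of total probability $n^{-C_1}$, with $C$ depending on $C_1$ and $\bar\omega$. By \eqref{eq:poly}, $\|a\|_4\le C\omega\sigma n^{1/4}$ and $\|f\|_4+\max_v\|X_v\|_4\le Cn^{1/4}$. Normal tail bounds then give
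\begin{gather*}
|\one^T\hat g|\le C\omega\sqrt{nL},\qquad|\one^Tu|\le C\sigma\sqrt{nL},\\
|\hat g^T\Pi(a\circ f)|\le C\omega\sigma\sqrt{nL},\qquad\|X_{M'}^T\hat g\|_\infty\le C\omega\sqrt{nL}.
\end{gather*}
Further, $\hat g^Tu=\sum_i\tilde a_i\chi_i^2$, where the $\chi_i=u_i/(\tilde a_i^2+\sigma^2)^{1/2}$ are standard normals independent of $a$. So \eqref{eq:poly} gives $|\hat g^Tu-n\beta_j/\vartheta|\le C\omega\sigma\sqrt{nL}$.

Bound $h^Tr$ on each of the at most $s_1$ paths by Lemma~\ref{lem:path}, with $t=5\ell+C_0^2\omega^2L$, and take $C_1=4+C_0^2\bar\omega^2$. For large enough $C_{\bar\omega}$, \eqref{eq:split} shows that
\[
\pr\{(Z_S,Y')\in\mathcal B\}\le2s_1e^{-t}+n^{-C_1}.
\]

Given $Z_S$, both $Y$ and $Y'$ are normal on $\one^\perp$ with covariance $\sigma^2\Pi$. By \eqref{eq:shift}, on $\Omega$ their likelihood ratio has second moment at most $\exp(C_0^2\omega^2L)$. The Cauchy--Schwarz inequality gives
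\[
\pr(\{(Z_S,Y)\in\mathcal B\}\cap\Omega)\le(2e^{-4\ell}+n^{-4})^{1/2}.
\]
The sum of these probabilities over $j$ tends to zero.
\end{proof}

\begin{lem}\label{lem:order}
Fix $\gamma\in(0,1]$ and let
\[
\lambda_0=\min\Big\{\frac b{1+3\gamma},\ \frac{\max(\sigma,b)}{\gamma\sqrt s}\Big\},\qquad\varphi^2=\rho^2\min(m,s_1^2)L/n.
\]
There is $c_\gamma>0$ such that, if $\varphi\le c_\gamma$ and $(s+\sigma^2/b^2)\ell\le c_\gamma n$, then with high probability $I^*\subseteq A(\lambda_0)$ and, for all $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:induct}
x(\lambda):=s+\frac{\tau_{A(\lambda)}^2}{\lambda^2}\le18m,\qquad
U(\lambda):=\sum_{\substack{v\in S_2^*\setminus\I(A(\lambda))\\ b_v>(1+2\gamma)\lambda}}\beta_v^2\le\gamma m\lambda^2.
\end{equation}
\end{lem}

\begin{proof}
As $\sigma^2/\lambda_0^2\le s+16\sigma^2/b^2$, we may assume that $\nu\le\gamma\lambda_0/2$. Suppose that $\lambda\ge\lambda_0$ and $x=x(\lambda)\le72m$. Lemma~\ref{lem:lasso} gives $\rho\|\zeta\|_2\le C\varphi\lambda\sqrt x$, and
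\begin{equation}\label{eq:missed}
|\zeta_j|\ge\gamma|\beta_j|/3\quad\text{whenever }j\in I^*\setminus A(\lambda)\text{ and }b_j>(1+2\gamma)\lambda.
\end{equation}
Every interaction counted in $U(\lambda)$ contains such a $j$. Thus, for small $c_\gamma$,
\[
U(\lambda)\le9\gamma^{-2}\rho^2\|\zeta\|_2^2\le\gamma x\lambda^2/18.
\]
Since $\tau_{A(\lambda)}^2\le T((1+2\gamma)\lambda)+U(\lambda)$, and $T(t)\le(m-s)t^2$ for all $t$, we obtain
\begin{equation}\label{eq:boot}
x\le2\{s+T((1+2\gamma)\lambda)/\lambda^2\}\le18m.
\end{equation}
So $x(\lambda)\le72m$ implies \eqref{eq:induct}. This premise holds for large $\lambda$. Also $x(\lambda)\le4x(2\lambda)$, because $A(\lambda)\supseteq A(2\lambda)$. Repeatedly halving $\lambda$ proves \eqref{eq:induct} for all $\lambda\ge\lambda_0$.

Now take $\lambda=\lambda_0$ and $A=A(\lambda_0)$. Then $T((1+2\gamma)\lambda_0)=0$, so $x\le2s$ by \eqref{eq:boot}. Hence $\|\Delta\|_1\le Cs\lambda_0$ and $\|r\|_n\le R\lambda_0$, where $R=2\sigma/\lambda_0+C\sqrt s$. Suppose that $j\in I^*\setminus A$. By \eqref{eq:missed},
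\[
b\le\rho|\beta_j|\le C\gamma^{-1}\varphi\lambda_0\sqrt s<\max(\sigma,b).
\]
It follows that $\sigma>b$, $\omega_j\le1$ and $\lambda_0\sqrt s\le\sigma/\gamma$. As $A$ is stalled, $|G_j^Tr|/n\le(1+C\sqrt{L/n})\kappa_j\lambda_0$. Lemma~\ref{lem:single} now gives
\[
|\beta_j|\le(1+o(1))\kappa_j\lambda_0+CR\lambda_0\sqrt{\ell/n}+C\gamma^{-1}\rho|\beta_j|\sqrt{sL/n}
\le(1+\gamma)\kappa_j\lambda_0+C\gamma^{-1}\varphi|\beta_j|.
\]
For small $c_\gamma$ this contradicts $|\beta_j|\ge(1+3\gamma)\kappa_j\lambda_0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:order}.}
Apply Lemma~\ref{lem:order} with $\gamma=1$ and $\ell=\log p$. For $k<k(\lambda_0)$, the set $A_k$ is stalled at $\mu_k>\lambda_0$ and contains $A(\mu_k)$. So $s+\tau_{A_k}^2/\mu_k^2\le18m$. Lemma~\ref{lem:lasso}(iii) gives $\|r_{A_k}(\mu_k)\|_n\le R\mu_k$ with $R^2=C(m+\sigma^2/b^2)$. For large $K$ this satisfies \eqref{eq:agree}, and Lemma~\ref{lem:agree} completes the proof. \qed

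\section{Proof of Theorem~\ref{thm:sharp}}
Here constants may also depend on the bound for $(\tau^2+sb^2)/\sigma^2$. We have $\sigma^2/b^2\le H\le s+(\sigma^2+\tau^2)/b^2$. Hence $H\asymp\sigma^2/b^2$, and each of $s$, $m$, $\rho^2$ and $\tau^2/b^2$ is $O(H)$. Choose $\ell=o(\log p)$, so that $H\ell=o(n)$ and $\nu=o(b)$. The function $V(\lambda)/\lambda^2$ is right-continuous and increases only by jumps at the $b_j$, so $V(\lambda)\le H\lambda^2$ for all $\lambda\ge b$.

\paragraph{The residual variance.}
We claim that, uniformly over $\lambda\ge b/4$ and sets $A$ stalled at $\lambda$,
\begin{equation}\label{eq:resid}
\|r\|_n^2=V_A(\lambda)+o(H\lambda^2),\qquad V_A(\lambda):=\sigma^2+\sum_{v\in M_A}\min(\beta_v^2,\lambda^2)+\tau_A^2.
\end{equation}
Lemma~\ref{lem:lasso}(iii) applies with $x=O(H)$ and gives
\begin{equation}\label{eq:sizes}
\|\Delta\|_2+\|r\|_n=O(\lambda\sqrt H),\qquad\|\Delta\|_1=O\Big(\lambda\sqrt{H\min(H,s_1^2)}\Big).
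\end{equation}
Let $\beta^0$ minimise $\Phi(\theta)=\|\theta-\beta\|_2^2+2\lambda\|\theta\|_1$ over vectors supported on $M_A$. It is obtained by soft thresholding, so it is supported on $S^*$ and $\sigma^2+\|\beta^0-\beta\|_2^2=V_A(\lambda)=O(H\lambda^2)$.

The cross terms $\varepsilon^TX\Delta/n$ and $\varepsilon^TX(\beta^0-\beta)/n$ are $O(\nu H\lambda)=o(H\lambda^2)$. Use Lemma~\ref{lem:design}(iii), with $\gamma$ tending to zero slowly, together with Lemma~\ref{lem:design}(iv) and \eqref{eq:side}. This gives
\begin{align*}
\sigma^2+\Phi(\hat\beta)-o(H\lambda^2)&\le\|r\|_n^2+2\lambda\|\hat\beta\|_1\\
&\le\|Y-X\beta^0\|_n^2+2\lambda\|\beta^0\|_1\le\sigma^2+\Phi(\beta^0)+o(H\lambda^2).
\end{align*}
Since $\Phi(\hat\beta)\ge\Phi(\beta^0)+\|\hat\beta-\beta^0\|_2^2$, we have $\|\hat\beta-\beta^0\|_2=o(\lambda\sqrt H)$. The first inequality now yields the lower bound in \eqref{eq:resid}. The other two yield the upper bound, because $\|\beta^0\|_1-\|\hat\beta\|_1\le\sqrt s\|\hat\beta-\beta^0\|_2=o(H\lambda)$.

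\paragraph{The case $\alpha>1$.}
Apply Lemma~\ref{lem:order} with a small fixed $\gamma$. As $sb^2=O(\sigma^2)$, we have $\lambda_0=b/(1+3\gamma)$. Let $k<k(\lambda_0)$ and $\lambda=\mu_k$. Since $A_k\supseteq A(\lambda)$, a comparison of terms gives
\[
V_{A_k}(\lambda)\le V((1+3\gamma)\lambda)+U(\lambda)\le\{(1+3\gamma)^2H+\gamma m\}\lambda^2.
\]
By \eqref{eq:resid} we may take $R^2=(1+C\gamma)H$ in Lemma~\ref{lem:agree}. As $\delta=0$, the left-hand side of \eqref{eq:agree} tends to $\sqrt{(1+C\gamma)/\alpha}$, which is less than one for small $\gamma$.

\paragraph{The case $\alpha<1$.}
Let $j^*$ attain the maximum defining $H$, and put $b_*=b_{j^*}$. With $\Psi=\sum_v\min(\beta_v^2/b^2,1)$,
\[
\sigma^2/b^2+\Psi\le H\le(\sigma^2+\tau^2)/b_*^2+\Psi,
\]
so $b_*=O(b)$. Fix $\gamma>0$ with $(1+\gamma)^2\alpha<1$, and let $\lambda=(1+\gamma)b_*$.

We first show that, with high probability, $A(\lambda)$ contains no $j\in I^*$ with $|\beta_j|\le b_*$. Any such $j$ has $\omega_j=O(\rho/\sqrt H)=O(1)$. If it belonged to $A(\lambda)$, it would have been selected from some $A_k$ at a level $\mu_k>\lambda$, and then $|X_j^Tr_{A_k}(\mu_k)|=n\mu_k$. Here $G_j=Z_j$. Lemma~\ref{lem:single} with $R=C\sqrt H$, together with \eqref{eq:sizes} and \eqref{eq:side}, gives
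\[
(1-o(1))\mu_k\le b_*+C\mu_k\Big\{\sqrt{H\ell/n}+\rho\sqrt{\min(H,s_1^2)L/n}\Big\}=b_*+o(\mu_k).
\]
This contradicts $\mu_k>(1+\gamma)b_*$.

Thus $A=A(\lambda)$ omits $j^*$, and $\I(A)$ omits every $v\in S_2^*$ with $b_v\le b_*$. Consequently $V_A(\lambda)\ge V(b_*)=Hb_*^2$. Given $(Z_S,\varepsilon)$, the variables $Z_j^Tr/n$, $j\notin S$, are independent $N(0,\|r\|_n^2/n)$, and there are $(1-o(1))p$ of them. Also $D_j\to1$ uniformly. By \eqref{eq:resid},
\[
\max_{j\notin S}\frac{|X_j^Tr|}{n\lambda}\ge\frac{1-o_P(1)}{1+\gamma}\sqrt{\frac{2H\log p}n},
\]
and the right-hand side converges in probability to $1/\{(1+\gamma)\sqrt\alpha\}>1$. So with high probability some noise variable has $\lambda_j(A)>\lambda\ge\mu_{k(\lambda)}$.

A successful run agrees with the oracle run until it contains $I^*$. It would therefore have to pass through $A$ and select a member of $S$ at the next step, which we have just excluded. \qed

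\end{document}
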